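# Simulating nonstationary Gaussian-mixture random fields with theta waves: uniform accuracy for linear functionals in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral methods simulate a Gaussian Random Field (GRF) by adding random cosine waves. Allard, Benoit and Obakrim (2025) extended them to a large class of spatio-temporal, multivariate and nonstationary models built on Gaussian mixtures. The number of waves is chosen by a rule of thumb, and it increases with the nonstationarity.

We replace the cosine by a Riemann theta function with random parameters. We work in fixed spatial dimension, with finitely many dates, and with scale mixtures in a compact part of an exponential family satisfying a weak moment condition. With $L$ theta waves, any $k$ nondegenerate linear functionals of the field are within $5k^2/L$ of their Gaussian law in total variation, up to a discretization term. The bound $5k^2/L$ does not depend on the number of sites involved, on their positions or on the parameter fields, which may be discontinuous. It also applies to conditional simulation with any number of data. In exact arithmetic, and after a precomputation that does not involve the sites, evaluating a wave at a point has a cost polylogarithmic in the contrast of ranges, the number of dates and the inverse discretization error.

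Cosine waves cannot achieve this. They must be as numerous as the sites, up to a constant, and importance sampling needs of order $A^{d-1}$ of them to cover all orientations of an anisotropy ratio $A$ in $\mathbb R^d$. Series expansions in deterministic functions need, in the worst case, of order $A^{(d-1)/2}$ terms at some site to reproduce the covariance within $A^{-d}$.

**Keywords:** Gaussian mixtures; Gneiting class; locally varying anisotropy; spectral methods; conditional simulation; theta functions

## 1 Introduction

Environmental variables are often modeled by GRFs whose ranges, anisotropies, smoothness and cross-correlations change in space and time. Gaussian mixtures provide such models in closed form. They underlie the nonstationary covariances of Paciorek and Schervish (2006) and Stein (2005), and the space-time class of Gneiting (2002). Allard et al. (2025) merged these constructions into one multivariate class.

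Several methods simulate a whole Gaussian vector in nearly linear time with proven accuracy. Feischl et al. (2018) use hierarchical matrices for asymptotically smooth covariances, and Schäfer et al. (2021) use sparse factors for Green's functions of elliptic operators. These methods need all the sites in advance, and their guarantees are not uniform over arbitrary anisotropy fields. Process convolutions (Higdon, 1998) can be evaluated site by site, but their grid must resolve the shortest range and cover the longest.

The spectral method (Shinozuka, 1971; Matheron, 1973) stores a list of random numbers from which the realization can later be computed anywhere. It now covers nonstationary models through importance sampling (Emery and Arroyo, 2018), the Gneiting class (Allard et al., 2020, 2022), new isotropic families (Bevilacqua et al., 2025), and the whole class of Allard et al. (2025). The covariance is exact, but the field is only approximately Gaussian (Lantuéjoul, 2002, Chap. 15). Allard et al. (2025) use 50,000 waves in their illustration, advise using more under strong nonstationarity, and leave conditioning aside.

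The difficulty is that a cosine wave carries one frequency. A strongly anisotropic site responds to a small set of frequencies, and so does a narrow filter. A finite sample may miss that set entirely. We ask whether some other wave can be stored and evaluated cheaply while serving every site and every filter equally well.

This paper makes three contributions.

1. We construct such a wave for the class of Allard et al. (2025), under assumptions (A1) and (A2) below. Theorem 1 bounds the total variation error for any $k$ nondegenerate linear functionals by $5k^2/L$, plus a discretization term that is made small at polylogarithmic cost. Corollary 1 transfers the bound to conditional simulation.
2. A variant reproduces all moments up to order five within $\epsilon$, at a cost polylogarithmic in $1/\epsilon$ and nearly linear in the number of dates (Theorem 2).
3. Cosine waves require a polynomial cost in the number of sites, in the anisotropy ratio and in $1/\epsilon$, where theta waves require a polylogarithmic one (Theorem 3). The obstruction due to anisotropy extends to every accurate series expansion in deterministic functions (Theorem 4).

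Several ingredients are known. Random theta sums are studied by Marklof (1999) and Cellarosi and Marklof (2016). Conrad et al. (2024) prove the analogue of our fourth moment identity for random lattice states in quantum optics. Quadratic phases serve as summable random signs in the sketches of Alon et al. (1999); see Calderbank et al. (2005) for intervals, and Meng et al. (2021) for another construction on boxes. Phillips and Tai (2018) sketch the stationary Gaussian kernel with almost relative error. We evaluate theta functions by Siegel reduction (Deconinck et al., 2004; Elkies and Kieffer, 2025). To our knowledge, the resulting simulation method, the reduction of the space-time class to it, and Theorems 1, 2 and 4 are new.

We consider Euclidean space of fixed dimension only. We control any $k$ functionals at a time, which is weaker than controlling the joint law of all simulated values.

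Section 2 recalls the model. Section 3 introduces theta waves. Section 4 contains the algorithm and its guarantees, Section 5 the lower bounds, and Section 6 a discussion. The longer proofs are in the appendices.

## 2 Reminders on nonstationary Gaussian mixture models

We write $h^t$ for a transpose, $|\Sigma|$ for a determinant and $\|\cdot\|_F$ for the Frobenius norm. The density of $\mathcal N_d(c,S)$ is $g_{c,S}$.

### 2.1 The model

Consider $p$ variables at finitely many dates, and label the pairs (variable, date) by $\tau\in\{1,\dots,m\}$. A *point* is $x=(s,\tau)$ with $s\in\mathbb R^d$. The model has the following ingredients:

- a pseudo-variogram $\gamma_{\tau\tau'}=\frac12\mathrm{Var}(W_\tau-W_{\tau'})$, where $W$ is a centered Gaussian vector;
- an $m\times m$ correlation matrix $R$;
- an exponential family of densities $f(\xi;\theta)\propto e^{-\theta^tT(\xi)}$, $\theta\in\mathbb R^q$, with respect to a measure $F$ on $(0,\infty)$;
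- at each point, a parameter $\theta_x$, a positive definite matrix $\Sigma_x$ and a unit vector $u_x\in\mathbb R^p$.

With $h=s-s'$ and $\Lambda=(\Sigma_x+\Sigma_{x'})/2+\gamma_{\tau\tau'}I_d$, set

$$C(x,x')=u_x^tu_{x'}\int G(x,x';\xi)\sqrt{f(\xi;\theta_x)f(\xi;\theta_{x'})}\,F(d\xi),\tag{1}$$

$$G(x,x';\xi)=R_{\tau\tau'}\frac{|\Sigma_x|^{1/4}|\Sigma_{x'}|^{1/4}}{|\Lambda|^{1/2}}\exp(-\xi\,h^t\Lambda^{-1}h).$$

This is the covariance produced by Algorithm 7 of Allard et al. (2025), standardized to unit variance. There, $u_x$ is a row of the Cholesky factor of the local correlation matrix, and $R$ is a negative power of $1+\gamma$. We denote by $Z$ the centered GRF with covariance $C$.

Let $\mu_\Sigma(\omega)=\pi^{-d/2}|\Sigma|^{1/2}e^{-\omega^t\Sigma\omega}$, a probability density on $\mathbb R^d$. A Gaussian integral gives

$$G(x,x';\xi)=\int\cos(2\sqrt\xi\,\omega^th)\sqrt{\mu_{\Sigma_x}(\omega)\mu_{\Sigma_{x'}}(\omega)}\;R_{\tau\tau'}e^{-\gamma_{\tau\tau'}\|\omega\|^2}d\omega.\tag{2}$$

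In particular $|G|\le1$. We make two assumptions.

**(A1)** All $\theta_x$ lie in a compact convex subset $\mathcal K$ of the interior of $\{\theta:\int e^{-\theta^tT}dF<\infty\}$. For some $\alpha>0$, $\sup_{\theta\in\mathcal K}\int(\xi^\alpha+\xi^{-\alpha})f(\xi;\theta)F(d\xi)<\infty$.

**(A2)** The eigenvalues of all $\Sigma_x$ lie in $[1/A,A]$, where $A\ge2$.

Ranges may thus differ by a factor $A$ between directions or between points. No continuity is required of $\theta_x$, $\Sigma_x$ or $u_x$, and the matrices $R$ and $[e^{-\gamma_{\tau\tau'}}]$ may be singular.

**Example 1 (Matérn and Cauchy covariances).** *Take $F(d\xi)=d\xi/\xi$. The Matérn family has $T(\xi)=(\ln\xi,1/\xi)$ and $\theta=(\nu,\kappa^2/4)$. The Cauchy family has $T(\xi)=(-\ln\xi,\xi)$ and $\theta=(\nu,1/a)$. In both cases (A1) holds for every compact rectangle in $(0,\infty)^2$. The case $q=0$ covers any single mixture with the stated moments, including the Gaussian covariance.*

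### 2.2 Measuring accuracy and cost

A *linear functional* is a finite sum $\mathcal F(Z)=\sum_xc(x)Z(x)$, with any number of terms. It is *normalized* if $\sum_x|c(x)|\le1$. Point values, block averages, increments and kriging errors are linear functionals. We write $d_{TV}$ for the total variation distance between laws, with values in $[0,1]$.

Costs are counted in exact real arithmetic. An arithmetic operation, a rounding, an elementary function, a uniform or Gaussian draw, and an evaluation of $f$ or of the parameter fields each cost one unit. Constants in $O(\cdot)$ depend only on $d$ and $(F,T,\mathcal K)$.

## 3 Theta waves

### 3.1 A noise with a quadratic phase

The phase of a cosine wave is a random polynomial of degree one. We raise the degree to two. Let $P$ be a polynomial of degree two in $d$ variables whose $(d+1)(d+2)/2$ coefficients are independent and uniform on $(0,1)$. For a mesh $\delta>0$, and functions summable on $\delta\mathbb Z^d$, define

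$$\Theta(\psi)=\sqrt2\,\delta^{d/2}\sum_{n\in\mathbb Z^d}\psi(\delta n)\cos\big(2\pi P(n)\big),\qquad\langle\psi,\psi'\rangle_\delta=\delta^d\sum_{n\in\mathbb Z^d}\psi(\delta n)^t\psi'(\delta n).\tag{3}$$

For a vector-valued $\psi$, the same $P$ is used in every coordinate.

**Lemma 1.** *For scalar functions, the odd moments of $\Theta$ vanish, $\mathbb E[\Theta(\psi_1)\Theta(\psi_2)]=\langle\psi_1,\psi_2\rangle_\delta$, and the joint cumulant of $\Theta(\psi_1),\dots,\Theta(\psi_4)$ is*

$$-\tfrac32\,\delta^{2d}\sum_n(\psi_1\psi_2\psi_3\psi_4)(\delta n).\tag{4}$$

*For vector-valued functions of any dimension,*

$$\mathrm{Var}\big(\Theta(\psi)^t\Theta(\psi')\big)\le2\|\psi\|_\delta^2\|\psi'\|_\delta^2.\tag{5}$$

**Proof.** Let $\zeta_n=\sqrt2\cos(2\pi P(n))$, and expand products of the $\zeta_n$ in exponentials. The expectation of $\exp(2\pi i\sum_j\pm P(n_j))$ is one if the signed sum vanishes on all polynomials of degree at most two, and zero otherwise. The constant polynomial forces the signs to balance, so odd moments vanish. For two factors we need $n_1=n_2$. For four factors we need, after relabeling,

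$$n_1+n_2=n_3+n_4,\qquad n_1n_1^t+n_2n_2^t=n_3n_3^t+n_4n_4^t.$$

These equations give $(n_1-n_2)(n_1-n_2)^t=(n_3-n_4)(n_3-n_4)^t$, hence $\{n_1,n_2\}=\{n_3,n_4\}$. Up to order four, the moments are therefore those of cosines with independent uniform phases. Since $\mathbb E\zeta_n^4=3/2$, we obtain (4).

Finally, write $\Theta(\psi)^t\Theta(\psi')=\sum M_{nn'}\zeta_n\zeta_{n'}$ with $M_{nn'}=\delta^d\psi(\delta n)^t\psi'(\delta n')$. Its variance is

$$\sum M_{nn'}^2+\sum M_{nn'}M_{n'n}-\tfrac32\sum M_{nn}^2\le2\sum M_{nn'}^2,$$

and the Cauchy–Schwarz inequality gives (5). □

### 3.2 Fast evaluation

On a very fine mesh, $\Theta$ imitates a white noise up to order four, but the sum (3) has a huge number of significant terms. When $\psi$ is a Gaussian density, this sum is the real part of a multiple of a Riemann theta function, and Poisson summation shortens it.

**Lemma 2.** *Let $B\ge2$ and $0<\eta<1$. Suppose that the eigenvalues of $\delta^2S^{-1}/(2\pi)$ lie in $[1/B,B]$. For every $c$ and every value of $P$, the number $\Theta(g_{c,S})$ can be computed with error at most $\eta\|g_{c,S}\|_{L^2}$ in $O(\ln^2B+\ln^{d/2}(B/\eta))$ operations.*

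The procedure is classical. Appendix A describes it and proves the operation count. We write $\hat\Theta$ for the computed value.

### 3.3 A first wave with exact covariance

A single theta function already removes the importance weights on the frequencies. Draw the following independently of each other and of $P$:

- $\xi$ from a positive density $f_1$ with respect to $F$;
- $U$ uniform on $[0,1]^d$;
- vectors $\mathbf W_\tau\in\mathbb R^d$ whose $d$ coordinates are independent copies of $W$;
- vectors $b_\tau\in\mathbb R^p$ whose $p$ coordinates are independent $\mathcal N_m(0,R)$ vectors.

**Proposition 1.** *The random field*

$$Y(x)=\sqrt{\frac{f(\xi;\theta_x)}{f_1(\xi)}}\;(u_x^tb_\tau)\,|4\pi\Sigma_x|^{1/4}\,\Theta\big(g_{2\sqrt\xi s+\mathbf W_\tau+\delta U,\;\Sigma_x}\big)$$

*has covariance $C$. Under (A2), if $\delta^2\le1/A$, then $\mathbb EY(x)^4\le9(1.001)^d\int f(\cdot\,;\theta_x)^2/f_1\,dF$.*

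**Proof.** Averaging over $U$ turns the lattice product in (3) into an integral, and $\int g_{c,S}\,g_{c',S'}=g_{0,S+S'}(c-c')$. Averaging over $\mathbf W$ adds $2\gamma_{\tau\tau'}I_d$ to $S+S'$. This gives $g_{0,2\Lambda}(2\sqrt\xi h)=|4\pi\Lambda|^{-1/2}e^{-\xi h^t\Lambda^{-1}h}$, and (1) follows.

If $g,g'$ are Gaussian densities with covariances at least $I_d/A$, then $gg'$ is proportional to one with covariance at least $I_d/(2A)$. Poisson summation yields

$$\left|\frac{\langle g,g'\rangle_\delta}{\langle g,g'\rangle_{L^2}}-1\right|\le\sum_{n\ne0}e^{-\pi^2\|n\|^2/(A\delta^2)}.\tag{6}$$

The function $\psi=|4\pi\Sigma|^{1/4}g_{c,\Sigma}$ has unit $L^2$ norm, so $\|\psi\|_\delta^4\le(1.001)^d$. We conclude with $\mathbb E\Theta(\psi)^4\le3\|\psi\|_\delta^4$ and $\mathbb E(u_x^tb_\tau)^4=3$. □

Random translations of this kind go back to Cox and Isham (1988); see also Schlather (2010). Proposition 1 controls point values whatever the anisotropy. It does not control all functionals, because the variance of a functional may come from rare values of $\xi$ or $\mathbf W$. The next section eliminates these two random elements.

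## 4 Simulation with uniform accuracy

### 4.1 Preliminary material

The random scale is replaced by a quadrature rule common to the whole family.

**Lemma 3.** *Assume (A1) and let $0<\eta\le1/4$. There are $J=O(\ln^{q+2}(1/\eta))$ nodes $\xi_j>0$ and weights $w_j>0$ such that, for all $\theta\in\mathcal K$ and $r\ge0$,*

$$\Big|\sum_{j=1}^Jw_jf(\xi_j;\theta)e^{-\xi_jr}-\int f(\xi;\theta)e^{-\xi r}F(d\xi)\Big|\le\eta.$$

The random translation is replaced by a factorization of the temporal term in (2). The factors must be short sums of exponentials, since multiplying a Fourier transform by $e^{-a\|\omega\|^2}$ maps Gaussian densities to Gaussian densities.

**Lemma 4.** *Let $0<\eta\le1/4$ and $\ell_0=\ln(mA/\eta)$. For every $\gamma$ and $R$, there are a set $\mathcal A\subset[0,e^{O(\ell_0)}]$ with $O(\ell_0^2)$ elements and vectors $v_{\tau,a}\in\mathbb R^M$, with $M=O(m\ell_0)$ and $\|v_{\tau,a}\|\le e^{O(\ell_0)}$, such that the functions $V_\tau(r)=\sum_{a\in\mathcal A}v_{\tau,a}e^{-ar}$ satisfy*

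$$\int\Big|V_\tau(\|\omega\|^2)^tV_{\tau'}(\|\omega\|^2)-R_{\tau\tau'}e^{-\gamma_{\tau\tau'}\|\omega\|^2}\Big|\,\mu_\Sigma(\omega)\,d\omega\le\eta$$

*for all $\tau,\tau'$ and all $\Sigma$ with eigenvalues in $[1/A,A]$.*

Both lemmas are proved in Appendix B. The number of exponents does not depend on the size or regularity of the pseudo-variogram. The tables $(\xi_j,w_j)$ and $(v_{\tau,a})$ involve neither the sites nor the parameter fields. They are prepared once for all realizations, and this precomputation is not included in the costs below.

### 4.2 The algorithm and the main result

**Algorithm 1** Theta wave simulation of the model (1)

**Require:** The tables of Lemmas 3 and 4, a mesh $\delta$ and a tolerance for Lemma 2

**Require:** A number of waves $L$

1. **for** $l=1$ to $L$ **do**
2. &emsp; Simulate a polynomial $P_l$, which defines $\Theta_l$
3. &emsp; Simulate $p\times M$ matrices $B_{l,1},\dots,B_{l,J}$ with independent $\mathcal N(0,1)$ entries
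4. &emsp; Store $P_l$ and all the vectors $b_{l,j,\tau,a}=B_{l,j}v_{\tau,a}$
5. **end for**
6. At any requested point $x=(s,\tau)$, return

$$\tilde Z_L(x)=\frac{|4\pi\Sigma_x|^{1/4}}{\sqrt L}\sum_{l=1}^L\sum_{j=1}^J\sum_{a\in\mathcal A}\sqrt{w_jf(\xi_j;\theta_x)}\;(u_x^tb_{l,j,\tau,a})\;\hat\Theta_l\big(g_{2\sqrt{\xi_j}s,\;\Sigma_x+2aI_d}\big).$$

We call the term of index $l$ a *theta wave*.

**Theorem 1.** *Assume (A1) and (A2). Let $0<\epsilon\le1/2$ and $\ell=\ln(mA/\epsilon)$. The tables, mesh and tolerance can be chosen, without knowledge of the sites or of the fields $\theta_x,\Sigma_x,u_x$, so that the following hold for every $L\ge1$.*

*(i) Each wave is drawn in $O(pm^2\ell^{q+5})$ operations and stored in $O(pm\ell^{q+4})$ numbers. It is evaluated at any point in $O\big(\ell^{q+4}(p+\ell^2+\ell^{d/2})\big)$ operations.*

*(ii) The field $\tilde Z_L$ is centered, and its covariance is within $\epsilon$ of $C$ at all pairs of points.*

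*(iii) Let $\mathcal F=(\mathcal F_1,\dots,\mathcal F_k)$ be any normalized linear functionals such that the covariance matrix of $\mathcal F(Z)$ has smallest eigenvalue $\lambda>0$. Then*

$$d_{TV}\big(\mathcal F(\tilde Z_L),\mathcal F(Z)\big)\le\frac{5k^2}{L}+\frac{7k\epsilon}{\lambda}.\tag{7}$$

The proof is in Appendix C. The first term of (7) contains no feature of the model or of the sites. With 500 waves it is at most $0.01$ for every single functional. The second term is made small by decreasing $\epsilon$, which affects the cost only through $\ell$. As in the spectral method, the domain is unbounded and Step 6 can be run later, in any order and in parallel.

### 4.3 Conditional simulation

Conditioning by kriging adds the kriging error of an unconditional simulation to the simple kriging of the data (Chilès and Delfiner, 2012, Chap. 7).

**Corollary 1.** *Assume (A1) and (A2). Consider $n\ge1$ data points and $k$ target points whose joint covariance matrix has smallest eigenvalue $\lambda_0>0$. Run Algorithm 1 with $\epsilon=\lambda_0^2/((n+1)L)$ and condition by kriging with the covariance $C$. For all data values, the output at the targets is within $12k^2/L$ of the exact conditional law in total variation.*

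**Proof.** It suffices to compare the laws of the $k$ kriging errors. Let $c_j$ be the coefficient vector of the $j$th one. Its variance is at most one, so $\|c_j\|_1^2\le(n+1)\|c_j\|_2^2\le(n+1)/\lambda_0$. The restrictions of the $c_j$ to the targets form the canonical basis, so the covariance matrix of the errors is at least $\lambda_0I_k$. After normalization, $\lambda\ge\lambda_0^2/(n+1)$, and (7) applies. □

The number of waves is thus independent of the number of data. Computing the kriging weights is a separate task, which we do not address.

### 4.4 Reproducing moments up to order five

The fluctuations of empirical variograms are governed by fourth moments. These can be reproduced almost exactly if the Gaussian coefficients of Algorithm 1 are replaced by independent copies of $\Theta$.

**Theorem 2.** *Under the assumptions of Theorem 1, there is a random field $Z^*$ such that*

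$$\Big|\mathbb E\prod_{j=1}^rZ^*(x_j)-\mathbb E\prod_{j=1}^rZ(x_j)\Big|\le\epsilon\qquad\text{for all }r\le5\text{ and all points }x_1,\dots,x_r.$$

*It is determined by $O(pm\ell^{q+3})$ uniform variables. Given the tables, it is evaluated at any point in $O\big(pm\ell^{q+5}(\ell^2+\ell^{d/2})\big)$ operations.*

The construction and the proof are in Appendix C.

## 5 Limits of cosine waves and of series expansions

### 5.1 Cosine waves

A *cosine field with $L$ waves* is a field

$$X(s)=\sum_{l=1}^L\sqrt{2\rho_l}\cos(\Omega_l^ts+\Phi_l),\qquad\rho_l\ge0,\quad\mathbb E\sum_l\rho_l=1,$$

whose phases are independent, uniform, and independent of $(\rho_l,\Omega_l)_{l\le L}$. The joint law of the weights and frequencies is arbitrary. This covers importance sampling, stratified or deterministic frequencies, and Box–Muller amplitudes.

For a unit vector $e$, let $\Sigma_e=A^{-1}ee^t+A(I_d-ee^t)$.

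**Theorem 3.** *Let $Z$ be a stationary GRF with covariance $\phi(h)=\int e^{-\xi\|h\|^2}F(d\xi)$, where $F$ is a probability measure on $(0,\infty)$. There is $c>0$, depending only on $d$ and $F$, with the following properties.*

*(i) Consider $n$ aligned sites with unit spacing. For every cosine field $X$ with $L\le cn$ waves, some linear functional of these sites satisfies $d_{TV}(\mathcal F(X),\mathcal F(Z))\ge1/2$.*

*(ii) Let $d\ge2$. For each unit vector $e$, let $X_e$ be a cosine field with $L$ waves and covariance $\phi(\Sigma_e^{-1/2}h)$, the law of the frequencies being the same for all $e$. If $L\le cA^{d-1}$, then $d_{TV}(X_e(0),\mathcal N(0,1))\ge1/2$ for some $e$.*

*(iii) Every cosine field with $L$ waves satisfies*

$$\sup_{s_1,\dots,s_4}\Big|\mathbb E\prod_{j=1}^4X(s_j)-\mathbb E\prod_{j=1}^4Z(s_j)\Big|\ge\frac1{2L}.$$

The proof is in Appendix D. Statement (i) is in the spirit of the lower bounds of Avron et al. (2017) for random Fourier features.

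When $F$ satisfies (A1), each statement has a polylogarithmic counterpart. In (i), a functional with $\sum|c(x)|=1$ has variance at least a constant times $1/n$. One hundred theta waves, each of cost polylogarithmic in $n$, therefore bring every such functional within $0.1$ of its law. Statement (ii) shows that no instrumental density can repair importance sampling when a strong anisotropy takes all orientations, whereas the cost in Theorem 1 is polylogarithmic in $A$. Statement (iii) should be compared with Theorem 2.

### 5.2 Series expansions

One could try other deterministic functions in place of the cosines, such as wavelets, convolution kernels or the columns of a Cholesky factor. The next result shows that no choice removes the polynomial dependence on the anisotropy.

**Theorem 4.** *Let $d\ge2$, and consider the univariate spatial model (1) with $u_x=1$ and $F$ a point mass. There is $c>0$ such that, for all large $A$, there are $O(A^d)$ sites and matrices $\Sigma_s$ satisfying (A2) with the following property.*

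*Let $X(s)=\sum_\alpha\varphi_\alpha(s)N_\alpha$, where the $\varphi_\alpha$ are deterministic and the $N_\alpha$ are centered, uncorrelated and of unit variance. If the covariance of $X$ is within $A^{-d}$ of $C$ on these sites, then at one of them at least $cA^{(d-1)/2}$ of the numbers $\varphi_\alpha(s)$ are nonzero.*

The proof is in Appendix E. The functions $\varphi_\alpha$ may depend on the sites and on the anisotropy field. The theorem concerns the number of terms per site, and does not exclude algorithms that share work between sites. A theta wave reaches the same covariance accuracy at a cost per site polylogarithmic in $A$.

## 6 Discussion

The Gaussian mixture representation reduces a large class of models to Gaussian kernels. A random quadratic phase can be summed against any such kernel in polylogarithmic time, and it behaves as a white noise up to order four. Together, these facts give a number of waves that is set only by the accuracy and by the number of functionals examined jointly.

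The results have several limitations. Bound (7) controls the joint law of $n$ values only when $L$ is large compared with $n^2$. The powers of $\ell$ are not optimized, and the constants in the costs grow quickly with $d$. We have not analyzed rounding errors or the cost of preparing the tables, and we report no numerical experiments. For moderate anisotropies, cosine waves may well remain faster. The simpler wave of Proposition 1 is the natural one to implement first.

Two questions seem worth pursuing. One is whether $k^2$ can be replaced by $k$ in (7). The other is whether the cost can be made polylogarithmic in the inverse total variation error as well as in $A$.

## A Proof of Lemma 2

Write $\Theta(g_{c,S})=\sqrt2\,\mathrm{Re}\sum_ne^{Q(n)}$ with $e^{Q(y)}=\delta^{d/2}g_{c,S}(\delta y)e^{2\pi iP(y)}$. Then $\|e^Q\|_{L^2}=\|g_{c,S}\|_{L^2}$. The polynomial $Q$ has quadratic part $i\pi y^t\Xi y$, where $\Xi=\mathbf X+i\mathbf Y$ is symmetric and $\mathbf Y=\delta^2S^{-1}/(2\pi)$.

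**Three moves.** Each move below updates $Q$ in $O(1)$ operations, and preserves both $\sum_ne^{Q(n)}$ and $\|e^Q\|_{L^2}$.

(a) Replace $Q(y)$ by $Q(Uy)$, with $U\in GL_d(\mathbb Z)$.

(b) Add $i\pi(y^tNy-\sum_jN_{jj}y_j)$ to $Q$, with $N$ an integer symmetric matrix.

(c) Replace $e^Q$ by its Fourier transform in the first variable, with kernel $e^{-2\pi iy_1y_1'}$.

For (c), this follows from the Poisson and Plancherel formulas. The new matrix has entries

$$\Xi'_{11}=-1/\Xi_{11},\qquad\Xi'_{1j}=\Xi_{1j}/\Xi_{11},\qquad\Xi'_{jk}=\Xi_{jk}-\Xi_{1j}\Xi_{1k}/\Xi_{11}\qquad(j,k\ge2).$$

**An invariant.** On the graph $\{(v,w)\in\mathbb C^{2d}:w=\Xi v\}$ we have $\mathrm{Im}(v^*w)=v^*\mathbf Yv$. Each move maps the graph onto the new graph by an element of $GL_{2d}(\mathbb Z)$ that preserves $\mathrm{Im}(v^*w)$. These maps are, respectively,

$$(v,w)\mapsto(U^{-1}v,U^tw),\qquad(v,w)\mapsto(v,w+Nv),\qquad(v_1,w_1)\mapsto(w_1,-v_1).$$

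Hence the moves preserve the infimum, over nonzero $(a,b)\in\mathbb Z^{2d}$, of

$$\sup_{v\ne0}\frac{|b^tv+a^t\Xi v|^2}{v^*\mathbf Yv}=(b+\mathbf Xa)^t\mathbf Y^{-1}(b+\mathbf Xa)+a^t\mathbf Ya.$$

This infimum is initially at least $1/B$. Therefore $(\mathbf Y^{-1})_{dd}\ge1/B$ at all times.

For move (c) we also obtain $E^*\mathbf Y'E=\mathbf Y$, where $E$ is the identity matrix with its first row replaced by that of $\Xi$. Thus $|\mathbf Y'|=|\mathbf Y|/|\Xi_{11}|^2$.

**The reduction.** Repeat the following steps.

1. By (a), reduce $\mathbf Y$ in the sense of Lenstra et al. (1982). Then $\mathbf Y=H^t\mathrm{diag}(D_1,\dots,D_d)H$ with $D_{j+1}\ge D_j/2$, where $H$ is upper triangular with unit diagonal and other entries in $[-\frac12,\frac12]$.
2. By (b), bring the entries of $\mathbf X$ into $[-\frac12,\frac12]$.
3. If $\mathbf Y_{11}=D_1\ge1/2$, stop. Otherwise apply (c).

Whenever (c) is applied, $|\Xi_{11}|^2\le1/2$, so $|\mathbf Y|$ at least doubles. Initially $|\mathbf Y|\ge B^{-d}$. After Step 1, $1/D_d=(\mathbf Y^{-1})_{dd}\ge1/B$, so every $D_j\le2^dB$. The loop therefore runs $O(\ln B)$ times.

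These bounds also give $D_j\ge B^{-O(1)}$. Since $|\Xi_{11}|\ge D_1$, the matrices $E$ and $E^{-1}$ have norm $B^{O(1)}$. Every input to Step 1 thus has extreme eigenvalues $\lambda_-,\lambda_+$ between $B^{-O(1)}$ and $B^{O(1)}$.

Each swap of the Lenstra–Lenstra–Lovász algorithm multiplies the product of the leading principal minors by at most $3/4$. The $j$th minor starts below $\lambda_+^j$ and stays above $\lambda_-^j$. Step 1 therefore costs $O(\ln B)$ operations, and the whole reduction costs $O(\ln^2B)$.

**The final sum.** At termination all $D_j\ge2^{-d}$, so the eigenvalues of $\mathbf Y$ are bounded below in terms of $d$. For a center $y_0$ read off from $Q$,

$$|e^{Q(y)}|=\|e^Q\|_{L^2}\,|2\mathbf Y|^{1/4}e^{-\pi(y-y_0)^t\mathbf Y(y-y_0)},\qquad|\mathbf Y|\le(2^dB)^d.$$

It suffices to sum over the lattice points within distance $O(\sqrt{\ln(B/\eta)})$ of $y_0$. □

## B Proofs of Lemmas 3 and 4

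### B.1 Proof of Lemma 3

We use the Richter–Tchakaloff theorem (Schmüdgen, 2017, Chap. 1). For a positive measure and a $D$-dimensional space of integrable real functions, it provides a positive measure with at most $D$ atoms that gives the same integrals on that space.

Replacing $F$ by one member of the family, and rescaling the weights at the end, we may assume that $F$ is a probability measure. By (A1), the normalizing constant of $f$ is bounded on $\mathcal K$, and $\|T\|$ has an exponential moment that is bounded uniformly on $\mathcal K$. By Markov's inequality there is an integer $I=O(\ln(1/\eta))$ such that

$$\mathcal E=\{\xi:2^{-I}\le\xi<2^I,\ \|T(\xi)\|\le I\}$$

has probability at least $1-\eta/2$ for every $\theta\in\mathcal K$.

On $\mathcal E$ we have $|\theta^tT|\le c_1I$ for a constant $c_1$. If $N\ge e^2c_1I$, the first $N$ terms of the exponential series approximate $e^{-\theta^tT}$ within $e^{c_1I-N}$.

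The function $\xi\mapsto e^{-\xi r}$ is bounded by one in the right half-plane. By Cauchy's estimates, the first $N$ terms of its Taylor series at the midpoint of $[2^j,2^{j+1})$ approximate it on that interval within $\frac32\,3^{-N}$, for all $r\ge0$.

For some $N=O(\ln(1/\eta))$, every function $f(\xi;\theta)e^{-\xi r}$ is therefore within $\eta/4$, on $\mathcal E$, of the span of

$$\mathbf 1_{[2^j,2^{j+1})}(\xi)\,\xi^k\,T(\xi)^\beta,\qquad-I\le j<I,\quad0\le k<N,\quad|\beta|<N.$$

This space contains the constants and has dimension $O(\ln^{q+2}(1/\eta))$. Apply the theorem to the restriction of $F$ to $\mathcal E$. The weights sum to at most one, so the total error is at most $\eta/2+2\cdot\eta/4$. □

### B.2 Proof of Lemma 4

We use the following theorem (Choi et al., 1980, Section 7). A real symmetric $m\times m$ matrix polynomial in one variable that is positive semidefinite on $\mathbb R$ equals $QQ^t$ for a real $m\times2m$ matrix polynomial $Q$.

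**A polynomial window.** Let $N$ be odd and $n=N+1$. Let $H(w)$ be the polynomial that gives, for $w\in[0,1]$, the probability that a binomial $(2N+1,w)$ variable exceeds $N$. Its derivative is a positive multiple of $w^N(1-w)^N$. Hence $H$ increases on $[0,1]$ and decreases on $[1,\infty)$, so that

$$\chi(w)=H(w)-H(w^2)\ge0\qquad\text{for all }w\ge0.$$

On $[0,1]$ we have $H(1-w)=1-H(w)$, and $H(w)\le2w$ by Markov's inequality. For $w\le1/2$, counting outcomes gives $H(w)\le(4w(1-w))^N$. Thus $\chi\le(3/4)^N$ on $[0,\frac14]\cup[\frac78,1]$. On the remaining interval, $|2w-1|\le3/4$. Consequently

$$\chi(w)\,|2w-1|^n\le(3/4)^N,\qquad0\le w\le1.\tag{8}$$

**A positive polynomial approximation.** For $b>0$ let $K_b(w)=[R_{\tau\tau'}w^{\gamma_{\tau\tau'}/b}]$. For $0<w\le1$ this matrix is positive semidefinite, by the Schur product theorem and the identity $e^{-r\gamma_{\tau\tau'}}=\mathbb Ee^{i\sqrt r(W_\tau-W_{\tau'})}$.

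Put $y=2w-1$. The entries of $K_b$ are holomorphic and bounded by one for $|y|<1$, so their Taylor coefficients in $y$ are bounded by one. Let $S_b$ be the sum of the first $n$ terms. For real $y$ there are two cases.

- If $|y|\le1-1/n$, the entries of $S_b-K_b$ are bounded by $n|y|^n$.
- If $|y|\ge1-1/n$, then $|y|^n\ge1/4$, and the entries of $S_b$ are bounded by $4n|y|^n$.

Since $n$ is even, $\Pi_b(w)=S_b(w)+4mn\,y^nI_m$ is positive semidefinite for every real $w$. For $0<w\le1$, the entries of $\Pi_b-K_b$ are bounded by $12mn|y|^n$. By (8), those of $\chi\Pi_b-\chi K_b$ are bounded by

$$\eta_1=12mn(3/4)^N.$$

We take $N$ large enough that $\eta_1\le1$.

**Factorization.** The matrix polynomial $z\mapsto\chi(z^2)\Pi_b(z^2)$ is positive semidefinite on $\mathbb R$ and has degree at most $10N+6$. Write it as $Q_b(z)Q_b(z)^t$. Inspecting the diagonal shows that the entries of $Q_b$ have degree at most $5N+3$ and are bounded by $\sqrt2$ on $[0,1]$. Their coefficients are therefore at most $e^{O(N)}$, as one sees by expanding in Chebyshev polynomials.

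Let $V_\tau(r)$ be the concatenation of the rows of index $\tau$ of the matrices $Q_b(e^{-br/2})$, for $b=2^j$ and $|j|\le I$. It has $2m(2I+1)$ coordinates and involves $O(IN)$ exponents.

We have $K_b(e^{-br})=[R_{\tau\tau'}e^{-r\gamma_{\tau\tau'}}]$ for every $b$, and the windows telescope:

$$\sum_b\chi(e^{-br})=H(e^{-2^{-I}r})-H(e^{-2^{I+1}r}).$$

Using $H(w)\le2w$ and $1-H(w)\le2(1-w)$, we obtain

$$\big|V_\tau(r)^tV_{\tau'}(r)-R_{\tau\tau'}e^{-r\gamma_{\tau\tau'}}\big|\le2^{1-I}r+2e^{-2^{I+1}r}+(2I+1)\eta_1.$$

Finally, $\int\|\omega\|^2\mu_\Sigma\le dA/2$ and $\int e^{-t\|\omega\|^2}\mu_\Sigma\le(A/t)^{1/2}$. Suitable $I=O(\ell_0)$ and $N=O(\ell_0)$ complete the proof. □

## C Proofs of Theorems 1 and 2

### C.1 Gaussian vectors with a random covariance

The following lemma is an explicit form of a known principle for conditionally Gaussian vectors; see Kapralov et al. (2016) and Favaro et al. (2025).

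**Lemma 5.** *Let $V$ be a random positive semidefinite $k\times k$ matrix, and let $X$ have conditional law $\mathcal N_k(0,V)$. Then*

$$d_{TV}\big(X,\mathcal N_k(0,I_k)\big)\le\tfrac52\,\mathbb E\|V-I_k\|_F^2+\tfrac12\|\mathbb EV-I_k\|_F.$$

**Proof.** First fix $V$. Let $\nu=\mathcal N_k(0,I_k)$, $\Delta=V-I_k$, $\rho=\|\Delta\|_F$ and $q_\Delta(y)=(y^t\Delta y-\mathrm{tr}\Delta)/2$. Under $\nu$, the function $q_\Delta$ has mean zero and variance $\rho^2/2$. Under $\mathcal N_k(0,V)$, its mean is $\rho^2/2$.

We claim that the signed measure $\mathcal N_k(0,V)-(1+q_\Delta)\nu$ has total variation norm at most $5\rho^2$. If $\rho^2>1/2$, this norm is at most $2+\rho/\sqrt2\le5\rho^2$. If $\rho^2\le1/2$, let $r$ be the density of $\mathcal N_k(0,V)$ with respect to $\nu$. Then

$$\int(r-1-q_\Delta)^2d\nu=|I_k-\Delta^2|^{-1/2}-1-\frac{\rho^2}2\le(1-\rho^2)^{-1/2}-1-\frac{\rho^2}2\le\rho^4,$$

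which proves the claim. Now average over $V$, use the linearity of $q_\Delta$ in $\Delta$, and divide by two. □

### C.2 A finite representation of the covariance

Let $\eta=\epsilon/c_0$, where $c_0\ge8$ is an absolute constant fixed in Section C.4, and take the tables of Lemmas 3 and 4. Define $\Psi_x:\mathbb R^d\to\mathbb R^D$, with $D=JpM$, by its $J$ blocks

$$\Psi_{x,j}=\sqrt{w_jf(\xi_j;\theta_x)}\;|4\pi\Sigma_x|^{1/4}\sum_{a\in\mathcal A}(u_x\otimes v_{\tau,a})\,g_{2\sqrt{\xi_j}s,\;\Sigma_x+2aI_d}.$$

By Plancherel's formula,

$$\langle\Psi_x,\Psi_{x'}\rangle_{L^2}=u_x^tu_{x'}\sum_jw_j\sqrt{f(\xi_j;\theta_x)f(\xi_j;\theta_{x'})}\;\tilde G(x,x';\xi_j),$$

where $\tilde G$ is (2) with $R_{\tau\tau'}e^{-\gamma_{\tau\tau'}\|\omega\|^2}$ replaced by $V_\tau^tV_{\tau'}$. Lemma 4 and the inequality $\sqrt{\mu\mu'}\le(\mu+\mu')/2$ give $|\tilde G-G|\le\eta$.

As observed by Allard et al. (2025), the geometric mean of $f(\cdot\,;\theta_x)$ and $f(\cdot\,;\theta_{x'})$ is a multiple of the density with parameter $(\theta_x+\theta_{x'})/2\in\mathcal K$. The multiple is at most one, by the Cauchy–Schwarz inequality. Lemma 3, applied with $r=0$ and with $r=h^t\Lambda^{-1}h$, now gives

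$$|\langle\Psi_x,\Psi_{x'}\rangle_{L^2}-C(x,x')|\le(1+\eta)\eta+\eta\le3\eta.$$

Each $\Psi_x$ is a sum of $O(\ell^{q+4})$ terms $c\,g$, where $c$ is a vector and $g$ is a Gaussian density whose covariance has eigenvalues in $[1/A,e^{O(\ell)}]$. Since $w_jf(\xi_j;\theta_x)\le2$, both $\sum\|c\|\,\|g\|_{L^2}$ and $\sum\|c\|\,\|g\|_\infty$ are bounded by a number $\mathcal M=e^{O(\ell)}$ that does not depend on $x$. By (6), we can choose $\delta=e^{-O(\ell)}$ so that

$$|\langle\Psi_x,\Psi_{x'}\rangle_\delta-C(x,x')|\le4\eta,\qquad\delta^d\mathcal M^2\le\eta.\tag{9}$$

In particular $\|\Psi_x\|_\delta^2\le2$.

We apply Lemma 2 to each term, with tolerance $\eta/(D\mathcal M)$ and $B=e^{O(\ell)}$. Each call costs $O(\ell^2+\ell^{d/2})$ operations. The computed vector satisfies

$$\|\hat\Theta(\Psi_x)-\Theta(\Psi_x)\|\le\eta/D.\tag{10}$$

### C.3 Proof of Theorem 1

Statement (i) follows by counting, since $J=O(\ell^{q+2})$, $\mathcal A$ has $O(\ell^2)$ elements, and $M=O(m\ell)$.

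The output is $\tilde Z_L(x)=L^{-1/2}\sum_lB_l^t\hat\Theta_l(\Psi_x)$, where the $B_l$ are independent standard Gaussian vectors in $\mathbb R^D$. Given the polynomials, it is a centered GRF with covariance

$$\hat C(x,x')=\frac1L\sum_l\hat\Theta_l(\Psi_x)^t\hat\Theta_l(\Psi_{x'}).$$

Let $C^0$ be the same expression with $\Theta_l$ in place of $\hat\Theta_l$. By (10), the root mean square of $\hat C(x,x')-C^0(x,x')$ is at most $2\sqrt2\eta+\eta^2\le4\eta$. Lemma 1 and (9) then give

$$\hat C-C=(C^0-\mathbb EC^0)+\mathcal R,\qquad\mathbb E\,\mathcal R(x,x')^2\le(8\eta)^2\le\epsilon^2.\tag{11}$$

Taking expectations proves (ii).

For (iii), multiply $\mathcal F$ by the inverse square root of the covariance matrix of $\mathcal F(Z)$. This does not change the distance. Let $V$ be the conditional covariance matrix of the transformed functionals of $\tilde Z_L$, and let $\varrho=k\epsilon/\lambda$. Since the original functionals are normalized, (11) gives

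$$V-I_k=\Delta_0+\Delta_1,\qquad\mathbb E\Delta_0=0,\qquad\mathbb E\|\Delta_1\|_F^2\le\varrho^2.$$

Let $\psi_1,\dots,\psi_k$ be the transformed functionals applied to $x\mapsto\Psi_x$. By (9), $\|\psi_j\|_\delta^2\le1+\varrho$. Each entry of $\Delta_0$ is a centered average of $L$ independent copies of some $\Theta(\psi_j)^t\Theta(\psi_{j'})$. By (5),

$$\mathbb E\|\Delta_0\|_F^2\le y^2(1+\varrho)^2,\qquad y=k\sqrt{2/L}.$$

We may assume $y^2\le2/5$ and $\varrho\le1/7$, since (7) is trivial otherwise. Lemma 5 bounds the distance by

$$\tfrac52\big(y+(1+y)\varrho\big)^2+\tfrac12\varrho\le\tfrac52y^2+5.2\varrho+6.7\varrho^2+0.5\varrho\le\frac{5k^2}L+7\varrho.\qquad\square$$

### C.4 Proof of Theorem 2

Let $\Psi_x^1,\dots,\Psi_x^D$ be the coordinates of $\Psi_x$. With independent copies $\Theta_1,\dots,\Theta_D$, set

$$Z^*(x)=\sum_{j=1}^D\hat\Theta_j(\Psi_x^j),\qquad Z^0(x)=\sum_{j=1}^D\Theta_j(\Psi_x^j).$$

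Here $D=O(pm\ell^{q+3})$, and each coordinate involves $O(\ell^2)$ Gaussian densities. This gives the stated costs.

By Lemma 1 and (9), the odd moments of $Z^0$ vanish and its covariance is within $4\eta$ of $C$. By (4), its fourth cumulants are bounded in absolute value by

$$\tfrac32\,\delta^d\mathcal M^2\,\|\Psi_{x_1}\|_\delta\|\Psi_{x_2}\|_\delta\le3\eta.$$

The moments of $Z^0$ up to order five are thus within an absolute multiple of $\eta$ of those of $Z$.

By (10), $|Z^*-Z^0|\le\eta$. Replacing $Z^0$ by $Z^*$ in a product of at most five factors adds terms that contain a factor bounded by $\eta$ and at most four factors of $Z^0$. Their expectations are again bounded by an absolute multiple of $\eta$. It remains to take $c_0$ large enough. □

## D Proof of Theorem 3

Below, $c_1,c_2,\dots$ are positive constants depending only on $d$ and $F$.

**(i)** Let the sites be $s_j=s_0+je$. For each $\xi$, the sequence $(e^{-\xi j^2})_j$ has a continuous and strictly positive spectral density. Mixing over $\xi$ shows that the covariance matrix of $Z$ at the sites is at least $c_1I_n$. For $r=1,\dots,n$, let

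$$\mathcal F_r(X)=n^{-1/2}\sum_{j=1}^nX(s_j)\cos(2\pi rj/n).$$

Then $\mathrm{Var}\,\mathcal F_r(Z)\ge c_1/2$. Given the weights and frequencies, $\mathcal F_r(X)$ is centered with variance $\sum_l\rho_lK_r(e^t\Omega_l)$, where

$$K_r(\omega)=\frac1n\Big|\sum_{j=1}^ne^{ij\omega}\cos(2\pi rj/n)\Big|^2\le\frac{c_2n}{\big(1+\mathrm{dist}(r,\pm n\omega/2\pi+n\mathbb Z)\big)^2}.$$

Thus $\sum_rK_r(\omega)^{2/3}\le c_3n^{2/3}$ for every $\omega$. By Jensen's inequality, the subadditivity of $t^{2/3}$ and Hölder's inequality,

$$\frac1n\sum_r\mathbb E|\mathcal F_r(X)|^{4/3}\le c_3n^{-1/3}\,\mathbb E\sum_l\rho_l^{2/3}\le c_3(L/n)^{1/3}.$$

Choose $c_4$ such that $\mathbb P(|\mathcal F_r(Z)|\le c_4)\le1/4$ for all $r$. If $L/n$ is small enough, Markov's inequality gives $\mathbb P(|\mathcal F_r(X)|\le c_4)\ge3/4$ for some $r$.

**(ii)** Write $\omega_\perp$ for the component of $\omega$ orthogonal to $e$, and consider the symmetric cone

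$$\mathcal D_e=\{\omega:\|\omega_\perp\|<(c_5/A)\,|e^t\omega|\}.$$

The spectral measure of $X_e$ is the image under $\Sigma_e^{-1/2}$ of an isotropic density. For $c_5$ large enough, depending only on $d$, it gives mass at most $1/100$ to the complement of $\mathcal D_e$. By uniqueness of the spectral measure, the sum of the waves with frequencies outside $\mathcal D_e$ has variance at most $1/100$.

A given frequency belongs to $\mathcal D_e$ for a proportion at most $c_6A^{1-d}$ of the directions $e$. If $L\le A^{d-1}/(10c_6)$, there is therefore a direction for which, with probability at least $9/10$, no frequency lies in $\mathcal D_e$. For this direction, Chebyshev's inequality gives

$$\mathbb P(|X_e(0)|\le0.3)\ge1-\tfrac1{10}-\tfrac19>0.78.$$

The same probability for $\mathcal N(0,1)$ is below $0.24$.

**(iii)** We may assume $\mathbb EX(0)^4<\infty$. Then $\mathbb E(\sum\rho_l)^2<\infty$, so $\mathbb E\sup|X|^4<\infty$, and spatial means commute with the expectations below. Let $\mathbb M$ denote the limit of averages over large balls.

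Write $X(s)=\sum_\omega c_\omega e^{i\omega^ts}$, with at most $2L$ distinct frequencies, and let

$$\Gamma(h)=\mathbb M_s\,X(s)X(s+h)=\sum_\omega|c_\omega|^2e^{i\omega^th}.$$

The field $X$ is strictly stationary and $\Gamma$ is invariant under translations. Hence $\mathbb E\Gamma(0)=1$, and

$$\mathbb M_h\mathbb M_s\,\mathbb E[X(0)X(h)X(s)X(s+h)]=\mathbb M_h\,\mathbb E\Gamma(h)^2=\mathbb E\sum_\omega|c_\omega|^4\ge\frac{\mathbb E\Gamma(0)^2}{2L}\ge\frac1{2L}.$$

The corresponding moment of $Z$ is $\phi(h)^2+\phi(s)^2+\phi(s+h)\phi(s-h)$. Its iterated mean is zero, because $\phi$ vanishes at infinity. □

## E Proof of Theorem 4

Here $c$ and $c'$ denote positive constants that depend only on $d$ and may change from line to line.

After rescaling space, we may take $\xi=1/4$ and eigenvalues in $[1,A^2]$. The covariance (1) is then the $L^2$ inner product of the unit vectors $k_{s,\Sigma}=|4\pi\Sigma|^{1/4}g_{s,\Sigma}$. We allow one site to carry several matrices. Moving the sites slightly makes them distinct and changes the covariances by less than $A^{-d}$, which does not affect the argument.

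**Two families.** The first family consists of the $k_{n,I_d}$ with $n\in\beta\mathbb Z^d$ and $\|n\|\le3A$, for a small constant $\beta$.

For the second, let $e$ range over a maximal $1/A$-separated subset of the unit sphere, and let $j$ range over the integers in $[-A,A]$. Set

$$\psi_{e,j}=\sum_{r=0}^d(-1)^r\binom dr\,k_{(j+r)e,\,S_e},\qquad S_e=ee^t+A^2(I_d-ee^t).$$

Both families have between $cA^d$ and $c'A^d$ members. The centers and matrices that occur in them define the sites and the anisotropy field.

**Their Gram matrices are bounded.** For the first family, the entries are $e^{-\|n-n'\|^2/4}$, so the operator norm is at most $c'$.

For the second, write $t=e^t\omega$ and $\omega_\perp=\omega-te$. The Fourier transform of $\sum_jz_{e,j}\psi_{e,j}$ has modulus

$$c\,A^{(d-1)/2}\,b_e(\omega)\,\Big|\sum_jz_{e,j}\exp(-ijt)\Big|,\qquad b_e(\omega)=|1-\exp(-it)|^d\exp\Big(-\frac{t^2+A^2\|\omega_\perp\|^2}2\Big).$$

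At most $c'(1+r/\|\omega\|)^{d-1}$ of the directions satisfy $A\|\omega_\perp\|\le r$. Therefore

$$\sum_eb_e(\omega)\le c'(1+1/\|\omega\|)^{d-1}\min(\|\omega\|,2)^d\le c'.$$

The Cauchy–Schwarz inequality in $e$ now gives

$$\Big\|\sum_{e,j}z_{e,j}\psi_{e,j}\Big\|_{L^2}^2\le c'A^{d-1}\sum_e\int b_e(\omega)\Big|\sum_jz_{e,j}\exp(-ijt)\Big|^2d\omega\le c'\sum_{e,j}|z_{e,j}|^2.$$

**The cross matrix has small entries and a large Frobenius norm.** Let $U$ be the matrix of inner products between the two families. By the previous step, its operator norm is at most $c'$. Its entries are

$$U_{n,(e,j)}=\kappa_A\exp\Big(-\frac{\|n_\perp\|^2}{2+2A^2}\Big)\sigma(e^tn-j),\qquad\sigma(t)=\sum_{r=0}^d(-1)^r\binom dr\exp\Big(-\frac{(t-r)^2}4\Big),$$

where $\kappa_A$ is of exact order $A^{-(d-1)/2}$.

The function $|\sigma|$ is bounded below on some fixed interval. If $\beta$ is small enough, each column of $U$ has at least $cA^{d-1}$ entries for which $e^tn-j$ lies in this interval and $\|n_\perp\|\le A$. Hence

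$$\max|U_{n,(e,j)}|\le c'A^{-(d-1)/2},\qquad\|U\|_F^2\ge cA^d.\tag{12}$$

**Counting terms.** Suppose that at most $K$ terms are nonzero at each site. Let the rows of $\mathbf P$ and $\mathbf Q$ contain the coefficients, on the $N_\alpha$, of the values and differences of $X$ that correspond to the two families. Each row has at most $(d+1)K$ nonzero entries.

The matrices $\mathbf P\mathbf P^t$, $\mathbf Q\mathbf Q^t$ and $\mathbf P\mathbf Q^t$ differ from the two Gram matrices and from $U$ by $O(A^{-d})$ per entry, hence by $O(1)$ in Frobenius norm. Thus $\mathbf P$ and $\mathbf Q$ have bounded operator norms, and squared Frobenius norms at most $c'A^d$. Their columns $p_\alpha,q_\alpha$ satisfy, for large $A$,

$$\sum_\alpha p_\alpha^tUq_\alpha=\mathrm{tr}(U^t\mathbf P\mathbf Q^t)\ge\|U\|_F^2-c'\|U\|_F\ge cA^d.$$

We separate dense from sparse columns, as in lower bounds for linear circuits (Nisan and Wigderson, 1995). Fix $r>0$. For at most $c'KA^d/r$ indices $\alpha$, one of $p_\alpha,q_\alpha$ has more than $r$ nonzero entries. Each such index contributes at most $c'$. For every other index, (12) gives

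$$|p_\alpha^tUq_\alpha|\le c'A^{-(d-1)/2}\,r\,\|p_\alpha\|\,\|q_\alpha\|,$$

and $\sum_\alpha\|p_\alpha\|\,\|q_\alpha\|\le c'A^d$. Dividing by $A^d$, we obtain

$$c\le c'\big(K/r+rA^{-(d-1)/2}\big).$$

Taking $r$ to be a small multiple of $A^{(d-1)/2}$ yields $K\ge cA^{(d-1)/2}$. □
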